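# The Complexity of Finding One Undominated or Facet-Defining Cut for a Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how hard it is to cut off the fractional apex of a full-dimensional pointed rational cone in $R^n$ by a single cut that cannot be improved. An undominated Chvátal cut, and even a facet of the Chvátal closure, can be found in polynomial time. By contrast, it is NP-hard to find an undominated split cut, or a facet-defining cut for the split closure, the integer hull, or the $k$-th Chvátal closure for any fixed $k\ge2$. For fixed $0<\epsilon<1$, it remains NP-hard to find a cut defining a face of the split closure of dimension at least $\lfloor\epsilon n\rfloor$. For the integer hull, even dimension $\lfloor n^\epsilon\rfloor$ cannot be guaranteed in polynomial time, unless the length of a shortest lattice vector can be approximated within a polynomial factor in quantum polynomial time.

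**Key words:** Undominated cut, facet, Chvátal cut, split cut, corner polyhedron, shortest vector problem, learning with errors.

## 1. Introduction

Let $P\subseteq R^n$ be a rational polyhedron with integer hull $P_I$. If $a\in Z^n$ and $ax\ge c$ holds on $P$, then $ax\ge\lceil c\rceil$ is a *Chvátal cut* [8]. If $(a,a_0)\in Z^{n+1}$, an inequality that holds at all points of $P$ with $ax\le a_0$ or $ax\ge a_0+1$ is a *split cut* [10]. Imposing all cuts of these two kinds gives the *Chvátal closure* $P'$ and the *split closure*, respectively. We write $P^{(k)}$ for the result of taking the Chvátal closure $k$ times. One inequality *dominates* another [12] if every point of $P$ that satisfies the first also satisfies the second. A member of a family of cuts is *undominated* if it dominates every member that dominates it.

By a *cone* we mean a full-dimensional set $C=\{x\in R^n \mid A(x-\beta)\ge0\}$, given by an integer matrix $A$ of rank $n$ and an *apex* $\beta\in Q^n\setminus Z^n$. It is *simplicial* if $A$ is square, and then $C_I$ is a *corner polyhedron* [16]. A *cut* for $C$ is an inequality that is valid for $C_I$ and violated by $\beta$.

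The *undominated cut problem* for a family asks, given $C$, for any one undominated cut in the family. Now let $W$ be one of the closures of $C$ or its integer hull. The *$d$-face problem* for $W$ asks for any one cut that is valid for $W$ and defines a face of $W$ of dimension at least $d$. The case $d=n-1$ is the *facet problem*. We call such a search problem NP-hard if a polynomial algorithm for it would imply P = NP.

Separating a prescribed point is NP-hard for Chvátal cuts, by Eisenbrand [14], and for split cuts, by Caprara and Letchford [6]. Cornuéjols and Li [12] obtained both results for simplicial cones from the closest vector problem. They also proved that it is NP-complete to decide whether a prescribed inequality is dominated by a Chvátal cut, or by a split cut. These results do not settle the problems above, in which the algorithm is free to choose whichever cut is easiest to find.

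The closest positive result is due to Bockmayr and Eisenbrand [5]. They represent the Chvátal cuts of a simplicial cone by the integer points of an auxiliary polytope, and they compute in polynomial time cuts that correspond to vertices of its integer hull. The facets of $C'$ are among these vertices, so their cuts satisfy a necessary condition for defining a facet. Diophantine methods for producing strong cuts also appear in [7, 20, 22].

On the negative side, Sebő [27] proved that recognizing lattice simplices of width one is NP-complete, which is akin to our statement on undominated split cuts. Del Pia [13] recently based the hardness of integer programming over polytopes of Chvátal rank one on lattice problems. The face dimensions of the cuts used in practice were measured by Walter [29]. We know of no earlier complexity bound on the face dimension that a cut generator can guarantee.

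In this paper, we solve the facet problem for the Chvátal closure of every cone, simplicial or not, in polynomial time (Theorem 3). For split cuts, the undominated cut problem and the $\lfloor\epsilon n\rfloor$-face problem are NP-hard (Theorem 6). Thus the two families, which behave alike in [12], differ here. For corner polyhedra, the facet problem is NP-hard (Theorem 7). Faces of dimension $O(\log n/\log\log n)$ can be reached in polynomial time (Theorem 8), but faces of dimension $n^\epsilon$ cannot, if polynomial-factor lattice approximation is hard for quantum algorithms (Theorem 12). Finally, the facet problem is NP-hard for $C^{(k)}$ for every fixed $k\ge2$ (Theorem 14). The hard cones are simplicial, except in Theorem 14 for $k\ge3$.

## 2. Finding a facet of the Chvátal closure

Let $K=C-\beta$, let $K^*=\{\lambda A\mid\lambda\ge0\}$ be its dual cone, and let $q$ be a common denominator of the components of $\beta$. Put $\delta(a)=\lceil a\beta\rceil-a\beta$. The Chvátal cuts violated by $\beta$ are the inequalities $u(x-\beta)\ge1$ with $u$ in
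$$U=\{a/\delta(a)\mid a\in K^*\cap Z^n,\ a\beta\notin Z\}.$$
The other Chvátal cuts are valid for $C$. Since $K^*$ is full-dimensional, it meets every residue class modulo $qZ^n$, so $U\neq\emptyset$.

Using linear programming, choose faces $\{0\}=F_0\subset F_1\subset\cdots\subset F_n=K$ with $\dim F_j=j$, and integer vectors $r_j\in F_j\setminus F_{j-1}$. Then $r_1,\dots,r_j$ is a basis of the span of $F_j$. For $u\in U$, each $ur_j$ is a nonnegative rational with denominator less than $q$. Hence a unique $u^*\in U$ lexicographically minimizes $(ur_1,\dots,ur_n)$. Let $\tau_j=u^*r_j$.

**Lemma 1.** *The Chvátal cut $u^*(x-\beta)\ge1$ is undominated and defines a facet of $C'$.*

*Proof.* If $u\in U$ gives a dominating cut, then $uy\le u^*y$ for all $y\in K$. So $ur_j\le\tau_j$ for all $j$, and $u=u^*$.

Let $D=(q-1)!$ and $\theta=1/(D(1+\sum_i\tau_i))$. The vectors $y=\sum_j\lambda_jr_j$ with $\lambda_1>0$ and $0<\lambda_{j+1}<\theta\lambda_j$ $(1\le j<n)$ form a nonempty open set $\Omega\subseteq K$. It is closed under positive scaling, and $u^*y>0$ on it. Take $u\in U\setminus\{u^*\}$ and let $j$ be the first index with $ur_j\ne\tau_j$. Then, for $y\in\Omega$,
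$$(u-u^*)y\ \ge\ \lambda_j/D-\theta\lambda_j\sum_i\tau_i\ >\ 0.$$
Therefore the $(n-1)$-dimensional set $\{\beta+y\mid y\in\Omega,\ u^*y=1\}$ lies in $C'$. □

Once $\tau_1,\dots,\tau_{j-1}$ are known, $\tau_j$ is determined by a problem in the plane. Define
$$\rho_j=\min\{ur_j\mid u\in K^*,\ ur_i=\tau_i\ (i<j)\},$$
$$\Lambda_j=\{(a_0-a\beta,\ ar_j)\mid (a,a_0)\in Z^{n+1},\ ar_i=\tau_i(a_0-a\beta)\ (i<j)\}.$$
The linear program has the feasible solution $u^*$ and is bounded below by $0$. The set $\Lambda_j$ is a sublattice of $\frac1qZ\times Z$.

**Lemma 2.** *For $1\le j\le n$,*
$$\tau_j=\min\{t/\delta\mid(\delta,t)\in\Lambda_j,\ 0<\delta<1,\ t\ge\rho_j\delta\}.\tag{1}$$

*Proof.* If $u^*=a/\delta(a)$, then $(\delta(a),ar_j)$ is feasible in (1) and has value $\tau_j$.

Conversely, let $(a,a_0)$ give a feasible point $(\delta,t)$, and let $\hat u$ attain $\rho_j$. The functional $a/\delta-\hat u$ vanishes on $r_1,\dots,r_{j-1}$ and is nonnegative on $r_j$. Since $F_{j-1}$ is a facet of $F_j$, this functional is nonnegative on $F_j$. As $\hat u\in K^*$, the vector $a$ is nonnegative on $F_j$ as well.

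Let $w$ be the sum of the rows of $A$ that vanish on $F_j$. It is zero on $F_j$ and positive on $K\setminus F_j$. Checking the finitely many extreme rays of $K$ shows that $a'=a+Mqw\in K^*$ for a large integer $M$. Since $qw\beta\in Z$, we have $\delta(a')=\delta$. So $a'/\delta\in U$, and its values on $r_1,\dots,r_j$ are $\tau_1,\dots,\tau_{j-1},t/\delta$. Hence $t/\delta\ge\tau_j$. □

**Theorem 3.** *Given a cone $C$, one can find in polynomial time an undominated Chvátal cut that is violated by the apex and defines a facet of $C'$.*

*Proof.* We first bound the $\tau_j$. Let $\Delta=|\det(r_1,\dots,r_n)|$. Some integer vector takes the value $\Delta$ on $r_j$ and $0$ on the other $r_i$, so $(0,q\Delta)\in\Lambda_j$. An optimal solution of (1) therefore has $t<\rho_j\delta+q\Delta$, which gives $\tau_j\le\rho_j+q^2\Delta$. We have $\rho_1=0$. By Cramer's rule, $\rho_j\le H\max_{i<j}\tau_i$, where $H$ depends only on $A,r_1,\dots,r_n$ and has polynomial encoding length. Thus $\tau_j\le(H+1)^jq^2\Delta$. As its denominator is less than $q$, each $\tau_j$ has polynomial encoding length.

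For $j=1,\dots,n$, compute $\rho_j$ by linear programming and a basis of $\Lambda_j$ by the Hermite normal form [26]. Whether (1) has a feasible point with $t\le\gamma\delta$ is an integer program in at most two variables, which is solvable in polynomial time [21]. Binary search on $\gamma$ and continued fractions then give $\tau_j$ and an optimal $(\delta,t)$.

Finally, solve $u^*r_j=\tau_j$ $(1\le j\le n)$. With $\delta$ from the last step, $a=\delta u^*$ is an integer vector, and $ax\ge\lceil a\beta\rceil$ is the cut of Lemma 1. □

## 3. Reducing label cover to the search for split cuts

We use cones with the half-integral apex of Cornuéjols and Li [12]. Let $\Gamma\subseteq Z^n$ be a lattice of rank $n$ with a homomorphism $\chi$ onto $Z_2$. Call $v\in\Gamma$ *odd* if $\chi(v)=1$. Choose a basis of $\Gamma$ in which only the last vector is odd, and let $B$ have these vectors as rows. Define
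$$C(\Gamma)=\{\beta+\tfrac12Bs\mid s\in R^n_+\},\qquad\beta=(0,\dots,0,\tfrac12).$$

We work in the coordinates $s$. Every cut can be written as $\sum_ic_is_i\ge1$, and we put $S(c)=\{i\mid c_i=1\}$. We call $\sum_is_i\ge1$ the *base inequality*. The lattice is *aligned* if every component of every $v\in\Gamma$ is congruent to $\chi(v)$ modulo 2. Part (ii) of the next lemma is the computation made in [12].

**Lemma 4.** *Let $C=C(\Gamma)$.*

*(i) A vector $s$ represents an integer point if and only if, for every $v$ in a generating set of $\Gamma$, $vs$ is an integer congruent to $\chi(v)$ modulo 2.*

*(ii) For odd $v$, the inequality $\sum_i|v_i|s_i\ge1$ is a split cut, and it is a Chvátal cut if $v\ge0$. The inequalities for all odd $v$, together with $s\ge0$, describe the split closure.*

*(iii) If $\Gamma$ is aligned, every cut has $c_i\ge1$ for all $i$. If moreover the base inequality is valid for a polyhedron $W$ with $C_I\subseteq W\subseteq C$, then the cut defines a face of $W$ of dimension $|S(c)|-1$.*

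*Proof.* For $a\in Z^n$ and $v=aB$, we have $ax=(a_n+vs)/2$ and $\chi(v)\equiv a_n \pmod 2$. This gives (i).

If $\beta$ satisfies a split disjunction, so do all sufficiently distant points of each extreme ray, and the disjunction removes nothing. The remaining disjunctions are $(vs\le-1)\vee(vs\ge1)$ with $v$ odd. The closed convex hull of the two pieces is $\{s\ge0\mid\sum_i|v_i|s_i\ge1\}$, and the first piece is empty if $v\ge0$. This gives (ii).

If $\Gamma$ is aligned, each unit vector $e_i$ represents an integer point by (i), so $c_i\ge1$. On $W$ we then have $\sum_ic_is_i\ge\sum_is_i\ge1$, and the face is the convex hull of $\{e_i\mid i\in S(c)\}$. □

A *label cover* instance consists of a bipartite graph with sides $G$ and $H$, in which all vertices of $G$ have the same positive degree, and a map $p_{gh}:\{1,\dots,R\}\to\{1,\dots,R\}$ for each edge $gh$. A labeling of the vertices by $1,\dots,R$ *satisfies* $gh$ if $p_{gh}$ sends the label of $g$ to that of $h$. The PCP and parallel repetition theorems [3, 24] give the following result.

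**Lemma 5.** *For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish satisfiable label cover instances from those in which every labeling satisfies at most a fraction $\eta$ of the edges.*

The next proof combines the linear encoding of label cover from [2], the long code [4], and a Fourier estimate in the manner of Halász [18].

**Theorem 6.** *Fix $0<\epsilon<1$. The undominated cut problem for split cuts and the $\lfloor\epsilon n\rfloor$-face problem for the split closure are NP-hard, even for simplicial cones with apex $(0,\dots,0,\frac12)$.*

*Proof.* Let $N\ge16/\epsilon$ be a power of 2, and choose an integer $L$ with $\cos^L(2\pi/N)\le\epsilon/8$. Take an instance from Lemma 5 with $\eta=\epsilon/(2L)$. Consider the integer solutions $(z,t)$ of
$$\begin{cases}\sum_l z_{hl}=t,& h\in H,\\[2pt] \sum_{k:\,p_{gh}(k)=l}z_{gk}=z_{hl},& gh\text{ an edge},\ 1\le l\le R.\end{cases}\tag{2}$$
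These equations imply $\sum_kz_{gk}=t$ for every $g\in G$.

Index $n=2^R|G|$ coordinates by the pairs $(g,f)$ with $g\in G$ and $f\in\{-1,1\}^R$. Let $\Gamma$ consist of the $v\in Z^n$ such that, for some solution of (2),
$$v_{g,f}\equiv\sum_kf_kz_{gk}\pmod N\quad\text{for all }(g,f).$$
A basis of $\Gamma$ can be computed in polynomial time. All components of $v$ have the parity of $t$, and we let $\chi(v)$ be this parity. A labeling that satisfies all edges gives a $0,1$ solution with $t=1$, hence an odd vector in $\{-1,1\}^n$. We may therefore reject the instance if $\Gamma$ has no odd vector. Otherwise $C(\Gamma)$ is defined and $\Gamma$ is aligned.

Suppose the instance is satisfiable. By Lemma 4, the base inequality is a split cut and dominates every cut, so it is the only undominated split cut. By Lemma 4(iii), any solution of the face problem has $|S(c)|\ge\lfloor\epsilon n\rfloor+1$. For both problems, the answer has $|S(c)|>\epsilon n$.

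Now suppose that no labeling satisfies more than a fraction $\eta$ of the edges. We claim that each odd $v$ has at most $\epsilon n$ components equal to $\pm1$. Let $v$ come from $(z,t)$, and let $O_g=\{k\mid z_{gk}\text{ is odd}\}$. If $O_g$ has a subset $O$ of size $L$, then for uniformly random $f$ and any residue $b$,
$$\Pr\Big[\sum_kf_kz_{gk}\equiv b\Big]\le\frac1N\sum_{\xi\in Z_N}\prod_{k\in O}\Big|\cos\frac{2\pi\xi z_{gk}}N\Big|\le\frac1N\sum_{\xi\in Z_N}\Big|\cos\frac{2\pi\xi}N\Big|^L\le\frac2N+\frac\epsilon8\le\frac\epsilon4 .$$
The first step is Fourier inversion. The second uses the inequality of arithmetic and geometric means and the fact that odd numbers are invertible modulo $N$. For such $g$, at most a fraction $\epsilon/2$ of the components $v_{g,f}$ equal $\pm1$.

If the claim fails, then more than a fraction $\epsilon/2$ of the vertices $g$ have $|O_g|<L$. Since $t$ is odd, we can give each $h\in H$ a label $l$ with $z_{hl}$ odd. Give each $g$ a uniformly random label from $O_g$. By (2), each edge $gh$ is satisfied with probability at least $1/|O_g|$. The expected fraction of satisfied edges exceeds $\epsilon/(2L)=\eta$, a contradiction. This proves the claim.

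Now let $S$ be any set of more than $\epsilon n$ coordinates. By the claim, $\sum_{i\in S}|v_i|\ge|S|+2$ for all odd $v$. So the point $\frac1{|S|+2}\sum_{i\in S}e_i$ lies in the split closure. It follows that every cut valid for the split closure has $|S(c)|\le\epsilon n$. Thus $|S(c)|$ distinguishes the two cases of Lemma 5. □

## 4. Connecting lattice problems to the faces of corner polyhedra

Let $M\in Z^{r\times n}$ and let $q$ be a positive odd integer. The rows of $2M$, the vectors $2qe_i$ and the vector $(q,\dots,q)$ generate an aligned lattice. Denote its cone by $C(M,q)$. By Lemma 4(i), the integer points of this cone are the vectors $s=y/q\ge0$ with
$$y\in Z^n,\qquad My\equiv0\pmod q,\qquad\sum_iy_i\text{ odd}.\tag{3}$$

**Theorem 7.** *For simplicial cones with apex $(0,\dots,0,\frac12)$, the facet problem for the integer hull is NP-hard. It is also NP-hard to find any vertex of the Chvátal closure, or any vertex of the split closure.*

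*Proof.* Deciding whether a set of $3m$ elements has an exact cover by given triples is NP-complete [15], and we may assume that $m$ is even. Let $M$ be the element-triple incidence matrix with an added last column of $-1$'s, and let $q=m+3$. An exact cover, with $y_n=1$, gives a solution $y\ge0$ of (3) with $\|y\|_1=m+1<q$.

Conversely, let $y$ solve (3) with $\|y\|_1<q$, with no sign restriction. Then $My=0$, and adding the rows gives $\sum_iy_i=(m+1)y_n$. Both $y_n$ and $\|y\|_1$ are odd, so $|y_n|=1$ and $\|y\|_1=m+1=|\sum_iy_i|$. Hence $y$ or $-y$ is nonnegative and describes an exact cover.

The base inequality is therefore valid for the integer hull of $C(M,q)$ exactly when there is no exact cover. In that case it is the only facet-defining cut, by Lemma 4(iii). This proves the first assertion.

For the second, take $\Gamma=\{y\in Z^n\mid My\equiv0\pmod q\}$ with $\chi(y)=\sum_iy_i \bmod 2$. Let $s^*=(\frac1q,\dots,\frac1q)$. The odd vectors $qe_i$ give the Chvátal cuts $s\ge s^*$. If there is no exact cover, all odd vectors have $\|y\|_1\ge q$. By Lemma 4(ii), both closures then equal $s^*+R^n_+$, whose only vertex is $s^*$. If there is an exact cover, a Chvátal cut removes $s^*$. □

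For the integer hull of a simplicial cone, it is well known that a vertex is easy to find. So the roles of vertices and facets are exchanged between $C_I$ and $C'$. The usual argument for a vertex extends to faces of small dimension.

**Theorem 8.** *For simplicial cones and $0\le d<n$, the $d$-face problem for the integer hull can be solved in time $(d+2)^{O(d)}$ times a polynomial in the input size.*

*Proof.* Write $C=\{x\mid Ax\ge b\}$ with $A$ and $b$ integer, and use the slacks $s=Ax-b$ as coordinates. By the Hermite normal form, once $s_1,\dots,s_{i-1}$ are fixed in $AZ^n-b$, the component $s_i$ ranges over a computable residue class. So the lexicographically least nonnegative $\sigma\in AZ^n-b$, which is a vertex of $C_I$, can be found in polynomial time.

Let $m=n-d-1$ and $T=1+\sum_i\sigma_i$. If $\sigma_1,\dots,\sigma_m$ are not all zero, then $\sum_{i\le m}T^{-i}(s_i-\sigma_i)\ge0$ is a cut. Its face contains $\sigma$ and has the recession directions $e_{m+1},\dots,e_n$.

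Otherwise, the integer points with $s_1=\cdots=s_m=0$ span a corner polyhedron of dimension $d+1$. Using Kannan's algorithm [21] as an optimization oracle, the ellipsoid method [17, Section 6.5] finds a facet $\sum_{i>m}c_is_i\ge1$ of this polyhedron in the stated time. Here $c\ge0$, so $\sum_{i\le m}s_i+\sum_{i>m}c_is_i\ge1$ is the required cut. □

We now turn to faces of dimension $n^\epsilon$. An *LWE sample* with secret $z\in Z_q^\ell$ is a pair $(a,za+e)\in Z_q^\ell\times Z_q$. Here $a$ is uniform, and $e$ is a centered normal variable of standard deviation $\alpha q/\sqrt{2\pi}$, rounded to the nearest integer. Regev [25, Theorem 1.1 and Section 4] proved the following.

**Lemma 9.** *Let $q$ be a prime bounded by a polynomial in $\ell$, and let $2\sqrt\ell/q<\alpha<1$. Suppose that a polynomial algorithm distinguishes, with inverse polynomial advantage, independent LWE samples with a common uniform secret from uniform samples. Then the length of a shortest nonzero vector in any $\ell$-dimensional lattice can be approximated within a factor $\tilde O(\ell/\alpha)$ in quantum polynomial time.*

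Fix $0<\epsilon<1$. For $\ell\to\infty$, put
$$t=\ell^7,\qquad r=\ell+t,\qquad k=\ell^8,\qquad n=\ell^{\lceil8/\epsilon\rceil},$$
and let $q$ be a prime between $n^4$ and $2n^4$. Then $k\le n^\epsilon$ and $r\log q=o(k)$.

**Lemma 10.** *Let $M$ be uniform in $Z_q^{r\times n}$. With probability $1-o(1)$, every set $S$ of $k$ coordinates contains the support of a solution $y\ge0$ of (3) with $\sum_iy_i<q$.*

*Proof.* Let $H$ be the largest even integer not exceeding $q/k$. For large $\ell$ we have $H\ge6n^2$. Given a nonzero $\lambda\in Z_q^r$, call a column $M^i$ *bad* if $\lambda M^i/q$ is within $1/H$ of $\frac12Z$. The columns are bad independently, each with probability at most $4/H+2/q\le n^{-2}$. So, except with probability $q^rn^{-k/2}=o(1)$, every nonzero $\lambda$ has fewer than $k/2$ bad columns. Fix such an $M$ and any $S$.

Choose $y_i$ independently and uniformly from $\{0,\dots,H-1\}$ for $i\in S$, and set the other components to zero. Then $\sum_iy_i<q$. Let $g(x)=\frac1H\sum_{j=0}^{H-1}\exp(2\pi\sqrt{-1}\,jx)$. The probability that $y$ solves (3) is
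$$\frac1{2q^r}\sum_{\lambda\in Z_q^r}\ \sum_{b=0}^1(-1)^b\prod_{i\in S}g\Big(\frac{\lambda M^i}q+\frac b2\Big).$$
The two terms with $\lambda=0$ equal $1$ and $0$, since $H$ is even. We have $|g(x)|\le\min\{1,\,1/(2H\operatorname{dist}(x,Z))\}$, so every other term has absolute value at most $2^{-k/2}$. As $2q^r2^{-k/2}<1$ for large $\ell$, the probability is positive. □

The next proof uses an average of cosines to detect distance from a lattice, an idea of Aharonov and Regev [1].

**Lemma 11.** *Let $V$ be a $t\times n$ matrix with independent entries distributed as $2e+\xi$. Here $e$ is a symmetric integer random variable with $|e|\le\ell$, and $\xi$ is an independent uniform sign. With probability $1-o(1)$, there is no $s\in R^n_+$ with $\sum_is_i<1$ for which all components of $Vs$ are odd integers.*

*Proof.* The entries of $V$ are odd, have mean zero, and are bounded by $T=2\ell+1$. Denote the rows by $V_j$ and the columns by $V^i$. Define
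$$f(s)=\frac1t\sum_{j=1}^t\cos(\pi V_js),\qquad\phi(s)=E\,f(s).$$
Let $\sigma_1,\dots,\sigma_t$ be independent uniform signs. Symmetrization, the contraction inequality and Massart's bound [28, Lemmas 26.2, 26.9 and 26.11] give
$$E\sup_{\|s\|_1\le1}(\phi(s)-f(s))\le\frac{2\pi}tE\Big\|\sum_j\sigma_jV_j\Big\|_\infty\le2\pi T\sqrt{\frac{2\ln2n}t}=o(T^{-2}).$$
The supremum is nonnegative, as $s=0$ shows. Put $\eta=1/(8T^2)$. By Markov's inequality, with probability $1-o(1)$,
$$\phi(s)\le f(s)+\eta\quad\text{whenever }\|s\|_1\le1.\tag{4}$$
By Hoeffding's inequality, except with probability $n^2\exp(-t/(8T^4))=o(1)$,
$$\langle V^i,V^l\rangle\le t/2\quad\text{for all }i\ne l.\tag{5}$$

Assume (4) and (5), and suppose that a vector $s$ as in the statement exists. Then $f(s)=-1$, so $\phi(s)\le-1+\eta$. Let $z$ be an integer vector nearest to $s$. Independence and the presence of the signs $\xi$ give
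$$\exp(-2\eta)\le1-\eta\le|\phi(s)|\le\prod_i|\cos\pi s_i|\le\exp(-4\|s-z\|_2^2).$$
Thus $\|s-z\|_2\le1/(4T)$. Since $s\ge0$ and $\sum_is_i<1$, the vector $z$ is zero or a unit vector.

If $z=0$, then $\phi(s)\ge1-\frac{\pi^2}2T^2\|s\|_2^2\ge1-\frac{\pi^2}{32}>0$, a contradiction.

If $z=e_i$, let $\theta=1-s_i$. Then $\sum_{l\ne i}s_l<\theta\le1/(4T)$. The integer vector $V(s-e_i)$ has components of absolute value at most $2T\theta<1$, so it is zero. Hence $\theta V^i=\sum_{l\ne i}s_lV^l$. Taking the inner product with $V^i$, whose entries are odd, and using (5), we get $\theta t\le\theta t/2$. This is impossible because $\theta>0$. □

We combine the two lemmas by replacing a uniform matrix with an LWE matrix, as is done for lossy functions in [23].

**Theorem 12.** *Fix $0<\epsilon<1$. Suppose that the $\lfloor n^\epsilon\rfloor$-face problem for the integer hull can be solved in polynomial time for simplicial cones with $n\geq 2$ and apex $(0,\dots,0,\frac12)$. Then the length of a shortest nonzero lattice vector can be approximated within a polynomial factor in quantum polynomial time.*

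*Proof.* Let $\alpha=3\sqrt\ell/q$. We are given a uniform $X\in Z_q^{\ell\times n}$ and a matrix $Y\in Z_q^{t\times n}$. Either $Y$ is uniform and independent of $X$, or its rows are $z_jX+\bar e_j$, with independent uniform secrets $z_j$ and independent vectors $\bar e_j$ of LWE errors.

Choose a $t\times n$ matrix $\Xi$ of independent uniform signs, and let $M$ consist of the rows of $X$ and of $2Y+\Xi$. Run the assumed algorithm on $C(M,q)$, and let $\sum_ic_is_i\ge1$ be its output.

In the first case $M$ is uniform. By Lemma 10, with probability $1-o(1)$, every cut has $|S(c)|<k$.

In the second case, all errors are at most $\ell$ in absolute value with probability $1-o(1)$. Conditioning on this event keeps them independent and symmetric. Let $V$ have the rows $2\bar e_j+\Xi_j$. If $y$ solves (3), then $Vy\equiv0\pmod q$, and all components of $Vy$ are odd because $\sum_iy_i$ is odd. So all components of $V(y/q)$ are odd integers. By Lemma 11, with probability $1-o(1)$, the base inequality is valid for the integer hull. Lemma 4(iii) then gives $|S(c)|>\lfloor n^\epsilon\rfloor\ge k$.

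We have distinguished the two cases with advantage $1-o(1)$. Changing the rows of $Y$ from one distribution to the other, one at a time, yields a distinguisher for a single secret with advantage $(1-o(1))/t$. Lemma 9 now gives the approximation factor $\tilde O(q\sqrt\ell)$, which is polynomial in $\ell$. □

## 5. Iterating the Chvátal closure

We use two standard facts about a rational polyhedron $P$ [26, Chapter 23]. The closure $P'$ is described by finitely many Chvátal cuts, and $F^{(j)}=P^{(j)}\cap F$ for every face $F$ of $P$. We also need a theorem of Cornuéjols, Lee and Li [11].

**Lemma 13.** *Deciding whether the Chvátal closure of a rational simplex is empty is NP-complete.*

We may take the simplex to be full-dimensional and of positive dimension. Indeed, if its affine hull has no integer point, the closure is empty, and otherwise we can pass to lattice coordinates on the affine hull.

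The first step of the next proof is in the spirit of the rank bounds of [9]. The last step uses the criterion for facets from [19].

**Theorem 14.** *For every fixed $k\ge2$, the facet problem for $C^{(k)}$ is NP-hard. For $k=2$ this holds even for simplicial cones.*

*Proof.* We first show how to delay emptiness by one round. Given a full-dimensional polytope $P\subseteq R^m$, dilate it about an interior point to a polytope $P^+\supseteq P\cup[-k,k]^m$. Put
$$\tilde P=\operatorname{Conv}\big((P\times\{0,1\})\cup(P^+\times\{\tfrac12\})\big),$$
and call the last coordinate $z$. We claim that, for $1\le j<k$, $\tilde P^{(j+1)}=\emptyset$ if and only if $P^{(j)}=\emptyset$.

If $P^{(j)}=\emptyset$, the polytope $\tilde P^{(j)}$ lies in $0<z<1$, so its closure is empty. Suppose $P^{(j)}\neq\emptyset$. We show by induction that $\tilde P^{(i)}$ contains $[-(k-i),k-i]^m\times\{\frac12\}$ for $0\le i\le j+1$. Assume this for some $i\le j$. Let $h$ be the maximum of $ax+bz$ over $\tilde P^{(i)}$, where $(a,b)\in Z^{m+1}$. If $a\ne0$, then
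$$\lfloor h\rfloor\ge h-1\ge(k-i-1)\|a\|_1+b/2.$$
If $a=0$, then $h$ is an integer, because $\tilde P^{(i)}$ meets both $z=0$ and $z=1$. In both cases the cut keeps the next box, which proves the claim.

Apply this construction $k-2$ times to a simplex from Lemma 13. Each application multiplies the numbers of vertices and facets by at most three. We obtain a full-dimensional polytope $P$, with explicit lists of its vertices and facets, for which deciding whether $P^{(k-1)}=\emptyset$ is NP-hard.

Let $D\ge2$ be a common denominator of the vertices of $P$, and put $N=2D-1$. Let $C$ be the cone with apex $(0,-1/N)$ whose section at height $z\ge-1/N$ is $(1+Nz)P$. It is simplicial when $k=2$. Its section at height $1$ is $2DP$, which has integer vertices. Hence $C\cap\{z\ge1\}\subseteq C_I$.

The inequality $z\ge0$ is a Chvátal cut of $C$, and we claim that it defines the face $P'\times\{0\}$ of $C'$. This set lies in $C'$ because $P\times\{0\}\subseteq C$. For the reverse inclusion, take an integer vector $a$, and let $h=\max_{x\in P}ax$ and $b=\lceil Nh\rceil$. Since $h\in\frac1DZ$, every point of $C$ satisfies
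$$ax-bz\le b/N<h+1/D\le\lfloor h\rfloor+1 .$$
So $ax\le\lfloor h\rfloor$ holds on $C'\cap\{z=0\}$, as required. It follows that
$$C^{(k-1)}\cap\{z=0\}=P^{(k-1)}\times\{0\}.$$

If $P^{(k-1)}=\emptyset$, the minimum of $z$ over $C^{(k-1)}$ is positive. Then $C^{(k)}=C\cap\{z\ge1\}$, and $z\ge1$ is the only facet-defining cut.

If $P^{(k-1)}\ne\emptyset$, this minimum is $0$, so no positive multiple of $z\ge1$ is a Chvátal cut of $C^{(k-1)}$. If $z\ge1$ were valid for $C^{(k)}$, it would define a facet. A positive multiple of it would then occur among the finitely many Chvátal cuts describing $C^{(k)}$. Hence it is not valid.

Thus a solution of the facet problem is $z\ge1$ exactly when $P^{(k-1)}=\emptyset$. □

The constructions of Sections 3 and 4 also rule out two other extensions of Theorem 3.

**Corollary 15.** *Finding an undominated Chvátal cut for a rational simplex is NP-hard. Unless P = NP, the facets of the Chvátal closure of a simplicial cone cannot be listed in time polynomial in the combined size of the input and the output.*

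*Proof.* Intersect the cone in the proof of Theorem 6 with $\sum_is_i\le\frac12$. A single Chvátal cut removes this whole simplex if and only if the simplex lies strictly inside a split. This happens exactly when $\Gamma$ has an odd vector in $\{-1,1\}^n$, that is, when the label cover instance is satisfiable. In that case every undominated Chvátal cut removes the whole simplex.

For the second assertion, use the second cone in the proof of Theorem 7. Its Chvátal closure is described by the $n$ inequalities $s\ge s^*$ exactly when there is no exact cover. Running a listing algorithm for the time allowed by this output decides whether an exact cover exists. □

## References

[1] D. Aharonov and O. Regev, Lattice problems in NP ∩ coNP, *Journal of the ACM 52* (2005) 749–765.

[2] S. Arora, L. Babai, J. Stern and Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, *Journal of Computer and System Sciences 54* (1997) 317–331.

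[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *Journal of the ACM 45* (1998) 501–555.

[4] M. Bellare, O. Goldreich and M. Sudan, Free bits, PCPs, and nonapproximability: towards tight results, *SIAM Journal on Computing 27* (1998) 804–915.

[5] A. Bockmayr and F. Eisenbrand, Cutting planes and the elementary closure in fixed dimension, *Mathematics of Operations Research 26* (2001) 304–312.

[6] A. Caprara and A. Letchford, On the separation of split cuts and related inequalities, *Mathematical Programming 94* (2003) 279–294.

[7] S. Ceria, G. Cornuéjols and M. Dawande, Combining and strengthening Gomory cuts, *Lecture Notes in Computer Science 920* (1995) 438–451.

[8] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, *Discrete Mathematics 4* (1973) 305–337.

[9] V. Chvátal, W. Cook and M. Hartmann, On cutting-plane proofs in combinatorial optimization, *Linear Algebra and its Applications 114/115* (1989) 455–499.

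[10] W. Cook, R. Kannan and A. Schrijver, Chvátal closures for mixed integer programming problems, *Mathematical Programming 47* (1990) 155–174.

[11] G. Cornuéjols, D. Lee and Y. Li, On the rational polytopes with Chvátal rank 1, *Mathematical Programming 179* (2020) 21–46.

[12] G. Cornuéjols and Y. Li, A connection between cutting plane theory and the geometry of numbers, *Mathematical Programming 93* (2002) 123–127.

[13] A. Del Pia, 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems, arXiv:2610.10911, 2026.

[14] F. Eisenbrand, On the membership problem for the elementary closure of a polyhedron, *Combinatorica 19* (1999) 297–300.

[15] M. Garey and D. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[16] R. Gomory, Some polyhedra related to combinatorial problems, *Linear Algebra and its Applications 2* (1969) 451–558.

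[17] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.

[18] G. Halász, Estimates for the concentration function of combinatorial number theory and probability, *Periodica Mathematica Hungarica 8* (1977) 197–211.

[19] M. Hartmann, M. Queyranne and Y. Wang, On the Chvátal rank of certain inequalities, *Lecture Notes in Computer Science 1610* (1999) 218–233.

[20] M. Hung and W. Rom, An application of the Hermite normal form in integer programming, *Linear Algebra and its Applications 140* (1990) 163–179.

[21] R. Kannan, Minkowski's convex body theorem and integer programming, *Mathematics of Operations Research 12* (1987) 415–440.

[22] A. Letchford, Totally tight Chvátal–Gomory cuts, *Operations Research Letters 30* (2002) 71–73.

[23] C. Peikert and B. Waters, Lossy trapdoor functions and their applications, *SIAM Journal on Computing 40* (2011) 1803–1844.

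[24] R. Raz, A parallel repetition theorem, *SIAM Journal on Computing 27* (1998) 763–803.

[25] O. Regev, On lattices, learning with errors, random linear codes, and cryptography, *Journal of the ACM 56* (2009), Article 34.

[26] A. Schrijver, *Theory of Linear and Integer Programming*, John Wiley and Sons, New York, 1986.

[27] A. Sebő, An introduction to empty lattice simplices, *Lecture Notes in Computer Science 1610* (1999) 400–414.

[28] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

[29] M. Walter, Face dimensions of general-purpose cutting planes for mixed-integer linear programs, arXiv:2011.06076, 2020.
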